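# A Short Convergence Proof for Adaptive Discrete Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the convergence theorem of Yan, Li, Li, and Cao for discrete hypergraph matching of order *m*. Their solver iterates linear assignment and adds weighted multiplicity tensors to the affinity tensor whenever it cycles. The theorem says that, when scores do not tie, suitable weights lead to a fixed point and leave the optimal matchings unchanged. We prove it for every order and graph size from one observation: among *m* assignments that are not all equal, overwriting one by a copy of another can be made to increase the added term. One bijection verifies this, in place of the original induction over multiplicities and rows. The weights are explicit and the number of relaxations is bounded. A separate argument shows that, again without ties, a single common weight suffices when both graphs have at least *m* nodes.**

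***Index Terms*—Convergence, hypergraph matching, linear assignment.**

## I. Introduction

HYPERGRAPH matching seeks a node correspondence that maximizes a polynomial of degree $m$ over assignment matrices. The problem is NP-hard, and many solvers approach it through a sequence of linear problems. In hyper discrete gradient assignment (HDGA) [1], [2], each iterate is the best response to the preceding $m-1$ iterates and is computed by the Hungarian method [3]. This iteration may cycle. Its adaptive version, HADGA, reacts to a cycle by adding a tensor that rewards agreement among iterates. The main result of Yan *et al.* [1, Th. 2] is that, in the absence of ties, the weights in this tensor can be chosen so that HADGA reaches a fixed point while the optima of the matching problem are preserved.

### A. Motivation for a Shorter Proof

The proof in [1] builds agreement one row of the assignment matrix at a time. A first lemma swaps two matches, estimates the tensor entries affected, and repeats with a new perturbation until one row is constant along the cycle. A second lemma extends this to the other rows while protecting those already settled. This bookkeeping comes from the choice of move, since a swap that helps one row disturbs another.

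### B. Outline of Our Proof

We move a whole assignment at once. Take a correspondence that is as popular as possible in the cycle without being unanimous, and overwrite an assignment that lacks it by one that has it. The new assignment is automatically feasible, and every unanimous correspondence survives. A term-by-term comparison shows that the added tensor gains. Once that tensor outweighs the affinities, a nonconstant cycle of best responses is therefore impossible.

### C. Contribution

1) We prove [1, Th. 2] for all orders and graph sizes under its no-tie assumption, with explicit weights and a bound on the number of relaxations. **The complete proof consists of Theorem 1 and Appendix A**, and it uses no outside result.
2) The theorem of [1] allows one weight per multiplicity, but its pseudocode uses a common weight. As a supplement, we prove convergence for that choice, without ties, when both graphs have at least $m$ nodes. We also show that it can fail on smaller graphs.

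## II. Related Work

### A. Second-Order Matching by Linear Assignment

Tian *et al.* [4] identified the cycling of the discrete iteration for $m=2$ and showed how to steer it to a fixed point. The second-order argument in [1, Th. 3] adds a multiple of the identity and compares the score of $(\mathbf x,\mathbf y)$ with those of $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$. Our copying move extends this comparison to order $m$. Replacing one object by a duplicate of another is also familiar from Zykov's symmetrization [5].

### B. Higher-Order Matching by Linear Assignment

The closest work is [1] and its preliminary version [2], which contain the only proof of the general theorem known to us. We keep three of their ideas: the ascent argument of Theorem 1, rapidly increasing weights, and raising a largest multiplicity by one. What we replace is the row-by-row construction.

Nguyen *et al.* [6], [7] analyze block coordinate ascent for orders three and four. They add different tensors, chosen to give convexity, and their algorithms explicitly reset all blocks to the best one. Their theorems thus concern a different iteration.

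### C. Other Tools

Our supplement on the common weight uses a form of Alexandrov's inequality for permanents [8], known from Egorychev's solution of the van der Waerden problem [9]. We include a proof, adapted from the classical induction presented by van Lint [10]. The main theorem does not depend on it.

## III. Main Result and Theory

### A. General Formulation for *m*-Order Matching

Let $m\ge2$, and let the two graphs have $n$ and $n'\ge n$ nodes. Number the $N=nn'$ possible correspondences by $1,\dots,N$. An *assignment* matches the nodes of the first graph to distinct nodes of the second. We regard it both as a vector in $\{0,1\}^N$ and as a set of $n$ correspondences. Let $\mathcal M$ be the set of assignments.

A tensor $\mathbf A$ of order $m$ defines a multilinear form, whose *score* on assignments is

$$\mathbf A(\mathbf x_1,\dots,\mathbf x_m)=\sum_{T\in \mathbf x_1\times\dots\times\mathbf x_m}A_T. \tag{1}$$

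This sum has $n^m$ terms. All tensors below are super-symmetric, so the order of the arguments is immaterial. Given the raw affinity tensor $\mathbf H$, the matching problem is to maximize $\mathbf H(\mathbf x,\dots,\mathbf x)$ over $\mathcal M$. We write

$$\Delta=\max_{\mathcal M^m}\mathbf H-\min_{\mathcal M^m}\mathbf H.$$

### B. The Algorithms and Their Convergence

With a tensor $\mathbf A$, HDGA starts from any $m-1$ vectors and repeatedly computes a *best response*

$$\mathbf x_{k+1}\in\arg\max_{\mathbf x\in\mathcal M}\mathbf A(\mathbf x_{k-m+2},\dots,\mathbf x_k,\mathbf x). \tag{2}$$

The last $m$ iterates form an *$m$-circle* if each was computed with the current tensor and equals the iterate $m$ steps before it. By (2), each member of a circle is a best response to the other $m-1$ members. If all members equal $\mathbf x$, then $\mathbf x$ is a *fixed point* of (2).

The following is the no-tie assumption of [1].

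*Assumption 1 (for a tensor $\mathbf A$):* For all assignments $\mathbf x\ne\mathbf y$ and $\mathbf z_2,\dots,\mathbf z_m$ generated by (2), we have $\mathbf A(\mathbf x,\mathbf z_2,\dots,\mathbf z_m)\ne\mathbf A(\mathbf y,\mathbf z_2,\dots,\mathbf z_m)$.

*Theorem 1 (cf. [1, Th. 1]):* If Assumption 1 holds for $\mathbf A$, then (2) reaches an $m$-circle in finitely many steps.

*Proof:* After the first $m$ steps, consider the score of the last $m$ iterates. Each step replaces the oldest of them by a best response to the others, so the score never decreases. By Assumption 1 it increases unless $\mathbf x_{k+1}=\mathbf x_{k+1-m}$. The score has finitely many values, so this equality holds for all large $k$. ■

*Definition 1:* The *multiplicity* $\mu(T)$ of an $m$-tuple $T$ is the number of occurrences of a most frequent entry.

*Definition 2:* Let $\mathbf H^{(q)}$ have entry $1$ at tuples of multiplicity $q$ and $0$ elsewhere. The *relaxation tensor* is $\mathbf R=\lambda_2\mathbf H^{(2)}+\dots+\lambda_m\mathbf H^{(m)}$. With $\lambda_1=0$, its entries are $R_T=\lambda_{\mu(T)}$.

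Algorithm 1 states HADGA with these weights and without an iteration cap.

**Algorithm 1** HADGA [1]

```
1: A = H
2: loop
3:     continue iteration (2) until an m-circle is reached
4:     if all its members are equal, return that assignment
5:     A = A + R                              (one relaxation)
6: end loop
```

*Theorem 2:* Let $m\ge 2$ and $1\le n\le n'$. Choose any $\lambda>0$ and set

$$\lambda_q=\lambda\,(n^m+1)^{q-2},\qquad 2\le q\le m. \tag{3}$$

1) Relaxations do not change the optimal solutions of the matching problem.
2) If Assumption 1 holds for each tensor in use, HADGA returns a fixed point for its final tensor after finitely many steps and at most $1+\lfloor\Delta/\lambda\rfloor$ relaxations.
3) If $\lambda>\Delta$, then in 2) it suffices that the raw tensor $\mathbf H$ has no ties, in the sense of Assumption 1, among the assignments generated in the run.

This is [1, Th. 2] with the weights specified. The proof is in Appendix A.

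### C. The Common Weight

The pseudocode in [1] gives every $\mathbf H^{(q)}$ the same coefficient. This choice is also valid when each graph has enough nodes to contain a hyperedge of size $m$.

*Theorem 3:* If $n\ge m$, Theorem 2 remains true with (3) replaced by $\lambda_2=\dots=\lambda_m=\lambda$.

The proof is in Appendix B.

### D. Other Discussion

*1) Ties:* Assumption 1 enters only through Theorem 1. It can be dropped from all three theorems if (2) always selects the first maximizer in a fixed ordering of $\mathcal M$. Indeed, once the score is constant, $\mathbf x_{k+1-m}$ is itself a maximizer in (2), so $\mathbf x_{k+1}$ is no later in the ordering. Each subsequence $(\mathbf x_{j+km})_k$ is then eventually monotone, hence eventually constant. Appendix B ends with a statement for an arbitrary deterministic solver.

*2) Other Constraints:* The proofs use only that all feasible solutions are sets of the same size $n$. They apply equally to many-to-one matching, for example.

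## IV. Examples and Discussion

### A. The Second-Order Case

For $m=2$ we have $\mathbf R=\lambda\mathbf I$ and $\mathbf R(\mathbf x,\mathbf y)=\lambda|\mathbf x\cap\mathbf y|$. If $\mathbf x\ne\mathbf y$, overwriting $\mathbf y$ by $\mathbf x$ gains at least $\lambda$. This is the simplest instance of Lemma 1 below.

### B. Failure of the Common Weight on Small Graphs

Take $n=n'=2$ and $m=4$, so that there are just two assignments $\mathbf x,\mathbf y$, and they are disjoint. Let $H_T=1/16$ if an odd number of entries of $T$ lie in $\mathbf y$, and $H_T=0$ otherwise.

Consider four arguments of which $j$ equal $\mathbf y$. Their raw score is $j \bmod 2$. The sum (1) contains four tuples with distinct entries when $j=2$, and none otherwise. After $t$ relaxations with a common weight $\lambda$, the scores for $j=0,\dots,4$ are therefore

$$0,\quad 1,\quad -4t\lambda,\quad 1,\quad 0,$$

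up to the additive constant $16t\lambda$. Consecutive values differ, so Assumption 1 always holds. Yet the best response to $(\mathbf x,\mathbf x,\mathbf x)$ is $\mathbf y$, and the best response to $(\mathbf y,\mathbf y,\mathbf y)$ is $\mathbf x$. No fixed point ever exists. Thus Theorem 3 needs a size restriction, and Theorem 2 needs unequal weights.

## V. Conclusion

When scores do not tie, HADGA with suitable weights converges because its relaxation term rewards some member of every nonconstant circle for copying another. This fact replaces both lemmas of the original proof. As in [1], the result is a fixed point of the relaxed iteration, and no global optimality is claimed for it.

## Appendix A

*Proof of Theorem 2:* We first show that copying increases the relaxation term, and then apply this to a circle. The only properties of the weights (3) needed in the lemma are that they increase from $\lambda_1=0$ and satisfy

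$$\lambda_{q+1}-n^m\lambda_q\ge\lambda,\qquad 1\le q<m. \tag{4}$$

*Lemma 1:* If the assignments $\mathbf x_1,\dots,\mathbf x_m$ are not all equal, then one of them can be replaced by a copy of another so that $\mathbf R(\mathbf x_1,\dots,\mathbf x_m)$ increases by at least $\lambda$.

*Proof:* Call a correspondence *disputed* if it lies in some but not all of the $m$ sets. Choose a disputed $e$ that lies in the largest number of them, say $q<m$. Renumber so that $e\notin\mathbf x_1$ and $e\in\mathbf x_2$. We replace $\mathbf x_1$ by $\mathbf x_2$.

Take a bijection $\varphi:\mathbf x_1\to\mathbf x_2$ that fixes each element of $\mathbf x_1\cap\mathbf x_2$. Applying $\varphi$ to the first entry of a tuple gives a bijection $T\mapsto T'$ between the $n^m$ terms of (1) before and after the replacement.

*No term loses more than $\lambda_q$.* This is clear if $\mu(T)\le q$. If $\mu(T)>q$, a most frequent entry of $T$ lies in more than $q$ sets, and hence in all of them. It is therefore fixed by $\varphi$, and $\mu(T')\ge\mu(T)$.

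*Some term gains at least $\lambda_{q+1}-\lambda_q$.* Form $T$ by taking $\varphi^{-1}(e)\notin\mathbf x_2$ from the first set, $e$ from the $q$ sets containing it, and an element outside $\mathbf x_2$ from each remaining set. Such elements exist because those sets differ from $\mathbf x_2$ and have the same size. All entries of $T$ are disputed, so $\mu(T)\le q$. In $T'$ the entry $e$ occurs $q+1$ times.

The total gain is thus at least $\lambda_{q+1}-n^m\lambda_q$, which is at least $\lambda$ by (4). ■

We now prove the three assertions of the theorem.

1) A bijection between two assignments preserves the multiplicities of tuples. Hence $\mathbf R(\mathbf x,\dots,\mathbf x)$ is the same for all $\mathbf x\in\mathcal M$, and a relaxation only adds a constant to the objective.

2) After $t$ relaxations the tensor is $\mathbf H+t\mathbf R$, and by Theorem 1 the iteration reaches a circle. If the circle is not constant, the replacement in Lemma 1 raises its score by at least $t\lambda-\Delta$. Each member is already a best response to the others, so $t\lambda\le\Delta$. At most $1+\lfloor\Delta/\lambda\rfloor$ relaxations can therefore occur, and the circle reached after the last one is constant.

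3) On $\mathcal M^m$, the values of $\mathbf R$ are integer multiples of $\lambda$, while any two values of $\mathbf H$ differ by less than $\lambda$. Every tie of $\mathbf H+t\mathbf R$ is thus a tie of $\mathbf H$, and 2) applies. ■

## Appendix B

*Proof of Theorem 3:* For vectors in $\mathbb R^N$ define

$$D(\mathbf u_1,\dots,\mathbf u_m)=\sum_{i_1,\dots,i_m\ \text{distinct}}\mathbf u_1(i_1)\cdots\mathbf u_m(i_m).$$

With a common weight, $\mathbf R=\lambda(n^m-D)$ on $\mathcal M^m$, and $D$ is an integer there. We need only show that copying can decrease $D$. The conclusion of Lemma 1 then holds, and the rest of Appendix A applies unchanged.

*Lemma 2 (after Alexandrov [8]):* Let $N\ge m\ge2$, and let $\mathbf z_3,\dots,\mathbf z_m\in\mathbb R^N$ be nonnegative, each with at least $m$ positive entries. Then the form $B(\mathbf u,\mathbf v)=D(\mathbf u,\mathbf v,\mathbf z_3,\dots,\mathbf z_m)$ has one positive and $N-1$ negative eigenvalues.

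*Proof:* We use induction on $m$. If $m=2$, or if every $\mathbf z_j$ is the all-ones vector $\mathbf 1$, then $B$ is a positive multiple of $\mathbf 1\mathbf 1^T-\mathbf I$ and the claim holds. Moving each $\mathbf z_j$ linearly to $\mathbf 1$ preserves the hypothesis. By continuity of eigenvalues, it suffices to show that $B$ is always nonsingular.

Let $m\ge3$ and $B\mathbf d=\mathbf 0$. Let $B_i$ be the form of order $m-1$ built from $\mathbf z_3,\dots,\mathbf z_{m-1}$, with coordinate $i$ deleted from all vectors. By induction it has one positive eigenvalue, and all its other eigenvalues are negative. We have $B_i(\mathbf d,\mathbf z_m)=(B\mathbf d)_i=0$. Also $B_i(\mathbf z_m,\mathbf z_m)>0$, since distinct indices can be chosen greedily from $m-1$ supports of size at least $m-1$. Hence $B_i(\mathbf d,\mathbf d)\le0$, with equality only if $\mathbf d$ vanishes outside coordinate $i$. But

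$$0=B(\mathbf d,\mathbf d)=\sum_i\mathbf z_m(i)\,B_i(\mathbf d,\mathbf d),$$

so equality holds for at least two values of $i$. Thus $\mathbf d=\mathbf 0$. ■

Now let $n\ge m$, let $\mathbf x\ne\mathbf y$ be *any* two distinct members of an $m$-tuple of assignments, and build $B$ from the other members. Greedy choice gives $B(\mathbf x,\mathbf y)>0$. If both $B(\mathbf x,\mathbf x)$ and $B(\mathbf y,\mathbf y)$ were at least $B(\mathbf x,\mathbf y)$, then

$$B(a\mathbf x+b\mathbf y,\,a\mathbf x+b\mathbf y)\ge(a+b)^2B(\mathbf x,\mathbf y)\ge0$$

for all real $a,b$. Since $\mathbf x$ and $\mathbf y$ are linearly independent, $B$ would be positive semidefinite on a plane, contradicting Lemma 2. So overwriting one of $\mathbf x,\mathbf y$ by the other decreases $D$. ■

*Remark:* With a common weight $\lambda>\Delta$ and $n\ge m$, no assumption on ties is needed after the first relaxation, provided the solver's output depends only on its input vector. Once the score is constant, the oldest and the newest of the last $m$ iterates are both best responses to the remaining ones. They must be equal, or copying one onto the other would gain at least $\lambda-\Delta>0$. The last $m-1$ iterates then form the same multiset at every step, so the solver always receives the same input and returns the same assignment.
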